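# Stochastic inclusion: limits of finitely many test sets

Claude

*Autonomous unpublished manuscript*

The Z-theorems of Anisimov and Pflug compare two random closed sets $A$ and $B$ through their probabilities of hitting $\ell$ compact sets simultaneously. If the comparison holds for every $\ell$, there is a coupling with $A\subseteq B$. We determine what a fixed $\ell$ yields. If $B$ has at most $r$ points, then for every $\ell>r$ the inclusion probability that can be guaranteed is exactly $1/\sigma_r$, where $\sigma_r$ is the largest weighted shadow of an antichain on $r$ points. The guarantee equals $1,1,\frac12,\frac13$ for $r=1,2,3,4$, and has order $r2^{-r}$. For subsets of $[0,1]^d$, fixed $r\ge3$ and small $\varepsilon,\delta$, the least $\ell$ that guarantees inclusion up to distance $\varepsilon$ with probability $1-\delta$ has exact order $\varepsilon^{-d(r-1)}/(\delta+\varepsilon^d)$.

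*Keywords:* antichains; coupling; random closed sets; stochastic equations; stochastic inclusion

## 1. Introduction

When a limiting stochastic equation has several roots, a Z-theorem generally gives a one-sided conclusion. Anisimov and Pflug (2000), following Pflug (1992), express it through the inequalities

$$
\mathbf P\{A\cap K_1\ne\varnothing,\dots,A\cap K_\ell\ne\varnothing\}\le \mathbf P\{B\cap K_1\ne\varnothing,\dots,B\cap K_\ell\ne\varnothing\}. \tag{1.1}
$$

Here $A$ is a weak limit of solution sets, $B$ is the solution set of the limiting equation, and the *test sets* $K_i\subset\mathbb R^d$ are compact. We write $A\preceq_\ell B$ if (1.1) holds for all choices of $\ell$ test sets, and $A\preceq B$ if it holds for every $\ell$. Their Theorem B.1 states that $A\preceq B$ implies the existence of a coupling with $A\subseteq B$ almost surely (a.s.). We ask how far the requirement "for every $\ell$" can be weakened.

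Ordered couplings go back to Strassen (1965) and Kamae, Krengel and O'Brien (1977). Norberg (1992) developed the theory for random sets; see also Machida (2011) for finite lattices. Artstein (1983) showed that $\ell=1$ suffices when $A$ is a singleton. That $\ell=1$ does not suffice in general is known from the theory of belief functions (Dubois and Prade 1986). We know of no earlier quantitative result on the relations between these two extremes.

The setting is as follows. Random closed sets may be empty, and bounds on their cardinality are understood a.s. The space of closed sets carries the compact Painlevé–Kuratowski topology. Put

$$
p(A,B)=\sup\mathbf P\{A\subseteq B\},\qquad p_\varepsilon(A,B)=\sup\mathbf P\{A\subseteq B^\varepsilon\},
$$

where the suprema are over all couplings and $B^\varepsilon$ is the closed $\varepsilon$-neighbourhood of $B$. Our main result is that

$$
\inf\{p(A,B):\ |B|\le r,\ A\preceq_\ell B\}=1/\sigma_r\qquad\text{for every }\ell>r, \tag{1.2}
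$$

with the combinatorial constant $\sigma_r$ of Definition 3.1. Thus three test sets give a full coupling if the limiting equation has at most two roots. With three roots, four test sets guarantee inclusion with probability $\frac12$, and no larger number guarantees more. For $r\ge3$, further test sets do help with approximate inclusion in a cube, and we find the exact order of the number required when the errors are small.

Section 2 reduces the problem to finite ground sets. Section 3 proves (1.2) and shows that a failure occurs for a wide class of fixed sets $B$. Approximate inclusion is treated in Section 4, and Section 5 returns to stochastic equations. Appendix A estimates $\sigma_r$. Appendix B proves the property of random graphs used in Section 4.

## 2. Finite ground sets

Let $V$ be finite, and write $[n]=\{1,\dots,n\}$. A family $U$ of subsets of $V$ is *increasing* if it is closed under taking supersets. An *$\ell$-test* is a family

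$$
\{S\subseteq V: S\cap K_i\ne\varnothing\text{ for }i=1,\dots,\ell\}.
$$

Equivalently, it consists of the sets contained in none of the complements $V\setminus K_i$. Test sets may be repeated, so $\preceq_{\ell+1}$ implies $\preceq_\ell$.

We use the following finite form of Strassen's (1965) theorem.

**Lemma 2.1.** *For random subsets $A,B$ of $V$,*

$$
1-p(A,B)=\max_{U\text{ increasing}}\big(\mathbf P\{A\in U\}-\mathbf P\{B\in U\}\big).
$$

**Proof.** Consider the network in the proof of Theorem B.1 of Anisimov and Pflug (2000). The source supplies $\mathbf P\{A=S\}$ to $S$, mass moves freely from $S$ to any $S'\supseteq S$ in a second copy of $2^V$, and $S'$ sends at most $\mathbf P\{B=S'\}$ to the sink. The maximal flow is $p(A,B)$. The minimal cut is $\min_U(1-\mathbf P\{A\in U\}+\mathbf P\{B\in U\})$. □

The only increasing family containing $\varnothing$ is $2^V$, so we may always assume $\varnothing\notin U$.

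**Lemma 2.2.** *Let $A\preceq_\ell B$ be random closed sets in $\mathbb R^d$.*

*(i) If $|B|\le r<\ell$, then $|A|\le r$.*

*(ii) Fix a finite partition into $\sigma$-compact cells, and let $\pi F$ be the set of cells meeting $F$. Then $\pi A\preceq_\ell\pi B$, and every coupling of $\pi A,\pi B$ is induced by a coupling of $A,B$.*

**Proof.** For (i), apply (1.1) to all collections of $r+1$ disjoint closed rational balls. For (ii), increasing limits extend (1.1) to $\sigma$-compact test sets, and hence to unions of cells. A coupling is lifted by drawing $A$ and $B$ from their conditional laws given $\pi A$ and $\pi B$. □

## 3. Exact inclusion

An *antichain* will mean a family $\mathcal M$ of non-empty sets, none of which contains another. Let $\mathcal M_j$ consist of its members of size $j$. The *shadow* $\partial\mathcal M_j$ consists of the $(j-1)$-subsets of these members.

**Definition 3.1.** *Put*

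$$
s_j(\mathcal M)=\frac{|\partial\mathcal M_j|}{j},\qquad s(\mathcal M)=\sum_{j\ge1}s_j(\mathcal M).
$$

*For $1\le k\le r$, let $\sigma(k,r)$ be the maximum of $s(\mathcal M)$ over antichains on $[r]$ whose members have size at most $k$. Write $\sigma_r=\sigma(r,r)$.*

Notice that $s_j(\mathcal M)\ge1$ whenever $\mathcal M_j$ is non-empty.

**Theorem 3.1.** *Let $d\ge1$ and $1\le k\le r$.*

*(i) If $|A|\le k$, $|B|\le r$ and $A\preceq_kB$, then $p(A,B)\ge1/\sigma(k,r)$.*

*(ii) For every $\ell$ and $\eta>0$ there are random subsets $A,B$ of a finite set in $\mathbb R^d$ such that $|A|\le k$, $|B|=r$, $A\preceq_\ell B$ and $p(A,B)\le1/\sigma(k,r)+\eta$.*

Together with Lemma 2.2(i), this gives (1.2). The examples in (ii) come from the next proposition. It applies to any exponentially large collection of increasing families, which will be useful later.

**Proposition 3.1.** *Fix a non-empty antichain $\mathcal M$ on $[r]$ with members of size at most $k$, and fix $0<\eta<1<C$. For each $n$, let $\mathcal U_n$ be a collection of at most $C^n$ increasing families on $[n]$. For large $n$ there are random sets $A,B\subseteq[n]$ and an increasing family $U_*$ such that $|A|\le k$, $|B|=r$,*

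$$
\mathbf P\{A\in U\}\le\mathbf P\{B\in U\}\quad(U\in\mathcal U_n), \tag{3.1}
$$

$$
\mathbf P\{A\in U_*\}=1-\eta,\qquad \mathbf P\{B\in U_*\}=1/s(\mathcal M). \tag{3.2}
$$

*Moreover, $\max_S\mathbf P\{B=S\}\le C_rn^{-r}$, where $C_r$ depends only on $r$.*

**Proof.** Write $s_j=s_j(\mathcal M)$ and $s=s(\mathcal M)$. All error terms below are uniform in $U\in\mathcal U_n$.

*Step 1: a random marking.* Mark each non-empty subset of $[n]$ of size at most $r$ independently with probability $\frac12$. Let $Z_j$ be the family of $j$-sets with no marked proper subset, and let $E_j$ consist of its marked members. With probability tending to one, the following two properties hold uniformly.

(a) For every $S$ with $|S|<r$, and every prescription of the marks on the sets $T\cup\{v\}$, $T\subseteq S$, the number of $v\notin S$ obeying the prescription is $(1+o(1))\,n\,2^{-2^{|S|}}$.

(b) If $U\in\mathcal U_n\cup\{2^{[n]}\}$ and $|U\cap Z_j|>n^{3/2}$, the proportion of marked sets in $U\cap Z_j$ is within $n^{-1/8}$ of $\frac12$.

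In (a), different $v$ involve independent marks, and there are polynomially many cases, so Hoeffding's inequality applies. For (b), condition on the marks of sets of size less than $j$. Hoeffding's inequality bounds each failure probability by $2\exp(-2n^{5/4})$, and there are at most $r(C^n+1)$ cases. We fix a marking satisfying (a) and (b).

*Step 2: the random sets.* For a tuple $x=(x_1,\dots,x_r)$ of distinct points, put $x_I=\{x_i:i\in I\}$. Its *pattern* is the family of those $I$ for which $x_I$ is marked. Define:

- $A_j$, uniform on $E_j$;
- $X$, a uniform tuple with pattern $\mathcal M$, and $B_1=X_{[r]}$;
- $B_0$, the set of entries of a uniform tuple with empty pattern.

Let $A=A_j$ with probability $(1-\eta)s_j/s$, and $A=\varnothing$ with probability $\eta$. Let $B=B_1$ with probability $1/s$, and $B=B_0$ otherwise. Then (3.2) holds for the family $U_*$ of sets containing a marked set.

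Iterating (a) shows that $|E_j|\asymp n^j$ and that every pattern occurs for $\asymp n^r$ tuples. This gives the last assertion of the proposition. It also shows that any $i$ specified coordinates of $X$ take given values with probability $O(n^{-i})$.

Also by (a), all partial tuples on given coordinates that are consistent with a given pattern have the same number of completions, up to a factor $1+o(1)$. Hence, up to such a factor in each probability:

- for $M\in\mathcal M_j$, the tuple $(X_i)_{i\in M}$ is a uniformly ordered copy of $A_j$;
- the first $j$ entries of $B_0$ form a uniform member of $Z_j\setminus E_j$.

Fix $U\in\mathcal U_n$ with $\varnothing\notin U$, and put $a_j=\mathbf P\{A_j\in U\}$. For (3.1) it suffices to prove

$$
(1-o(1))\sum_js_ja_j\le\mathbf P\{B_1\in U\}+(s-1)\mathbf P\{B_0\in U\}. \tag{3.3}
$$

From now on we consider only levels $j$ with $s_j>0$. Call such a level *dense* if $|U\cap Z_j|>n^{3/2}$, and *sparse* otherwise. Since $U$ is increasing, the two statements above and (b) give

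$$
\begin{aligned}
\mathbf P\{B_1\in U\}&\ge(1-o(1))a_j&&\text{for every level }j,\\
\mathbf P\{B_0\in U\}&\ge(1-o(1))a_j&&\text{for every dense level }j.
\end{aligned}\tag{3.4}
$$

*Step 3: sparse levels.* We claim that

$$
\mathbf P\{B_1\in U\}\ge(1-o(1))\sum_{j\text{ sparse}}s_ja_j. \tag{3.5}
$$

For sparse $j$, put $F_j=U\cap E_j$ and $m_j=|F_j|$. Then $m_j\le n^{3/2}$ and $a_j\asymp m_jn^{-j}$. The *degree* of a $(j-1)$-set is the number of members of $F_j$ containing it. For each $e\in F_j$, choose a $(j-1)$-subset $c(e)$ of largest degree. This device is modelled on the degree ordering of Chiba and Nishizeki (1985).

The number of pairs $e,e'\in F_j$ with $|e\cap e'|=j-1$ and $e\cap e'\ne c(e)$ is

$$
O(m_jn^{5/6}). \tag{3.6}
$$

Indeed, there are at most $jm_jn^{5/6}$ such pairs in which $e\cap e'$ has degree at most $n^{5/6}$. In any other pair, $e$ is the union of two $(j-1)$-sets of degree greater than $n^{5/6}$. There are at most $jm_jn^{-5/6}$ such sets, and each $e$ has at most $jn$ partners. These pairs therefore number at most $j^3m_j^2n^{-2/3}\le j^3m_jn^{5/6}$.

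For each sparse $j$ and each $I\in\partial\mathcal M_j$, fix $I^+\in\mathcal M_j$ containing $I$, and let

$$
\Omega_I=\{X_{I^+}\in F_j,\ c(X_{I^+})=X_I\}.
$$

This event implies $B_1\in U$, and $\mathbf P(\Omega_I)=(1+o(1))a_j/j$.

Consider distinct $I,J$ belonging to sparse levels $j\le j'$. If $I^+=J^+$, the events $\Omega_I,\Omega_J$ are disjoint. Otherwise put $t=|J^+\setminus I^+|\ge1$. If $t\ge2$, then

$$
\mathbf P(\Omega_I\cap\Omega_J)=O(m_jm_{j'}n^{-j-t})=O(a_jn^{-1/2}).
$$

If $t=1$, the antichain property forces $j'=j$. On $\Omega_I\cap\Omega_J$, the sets $e=X_{I^+}$ and $e'=X_{J^+}$ then share $j-1$ points and satisfy $c(e)\ne c(e')$. At least one of $c(e),c(e')$ differs from $e\cap e'$. By (3.6),

$$
\mathbf P(\Omega_I\cap\Omega_J)=O(m_jn^{5/6}n^{-j-1})=O(a_jn^{-1/6}).
$$

There are at most $2^r$ events $\Omega_I$, so Bonferroni's inequality proves (3.5).

*Step 4: conclusion.* If every level is dense, (3.4) bounds both probabilities on the right of (3.3) from below by $(1-o(1))\max_ja_j$, and (3.3) follows.

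If some level is sparse, its weight $s_j$ is at least one, so the dense levels have total weight at most $s-1$. Up to a factor $1+o(1)$, their contribution to (3.3) is at most $(s-1)\mathbf P\{B_0\in U\}$, by (3.4). The sparse levels are covered by (3.5). □

**Proof of Theorem 3.1.** There are at most $2^{\ell n}$ different $\ell$-tests on $[n]$. Part (ii) follows from Proposition 3.1, applied to an extremal antichain, and Lemma 2.1.

For (i), write $\sigma=\sigma(k,r)$, and suppose first that the ground set is finite. Let $U$ be increasing with $\varnothing\notin U$, and let $\mathcal N$ consist of its minimal members of size at most $k$. For $|T|<k$ put $N(T)=\{v\notin T:T\cup\{v\}\in\mathcal N\}$, and define

$$
g(S)=\sum_{|T|<k}\frac{\mathbf 1\{T\subseteq S,\ S\cap N(T)\ne\varnothing\}}{|T|+1}.
$$

Each indicator is that of a $k$-test, so $\mathrm Eg(A)\le\mathrm Eg(B)$. Moreover,

$$
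g(S)=s(\{M\in\mathcal N:M\subseteq S\}).
$$

Thus $g\ge\mathbf 1_U$ on sets of size at most $k$, and $g\le\sigma\mathbf 1_U$ on sets of size at most $r$. It follows that $\mathbf P\{A\in U\}\le\sigma\mathbf P\{B\in U\}$, whence $\mathbf P\{A\in U\}-\mathbf P\{B\in U\}\le1-1/\sigma$. Lemma 2.1 gives (i) in this case.

In general, partition $[-N,N)^d$ into half-open cubes of diameter at most $1/N$, and use its complement as one more cell. By Lemma 2.2(ii), there is a coupling $\lambda_N$ giving mass at least $1/\sigma$ to

$$
R_N=\{(F,F'):F\cap(-N,N)^d\subseteq(F')^{1/N}\}.
$$

The sets $R_N$ are closed and decrease to $\{F\subseteq F'\}$. Any weak cluster point of $(\lambda_N)$ is a coupling that gives mass at least $1/\sigma$ to every $R_N$, and hence to their intersection. □

**Example 3.1.** For $r=3$, the antichain $\{\{1\},\{2,3\}\}$ is extremal, with $s=2$. In the construction, $A$ is a marked point or a marked pair of unmarked points, each with probability almost $\frac12$. Half of the time $B$ contains one of each, and otherwise it contains neither.

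The failure is not confined to specially constructed sets $B$.

**Condition D.** *There are $r\ge3$, $c>0$ and disjoint cubes $Q_1,\dots,Q_r$ such that the law of $B$ is at least $c$ times the law of $\{Y_1,\dots,Y_r\}$, where the $Y_i$ are independent and uniform on $Q_i$.*

**Theorem 3.2.** *There is an absolute constant $\delta_*>0$ with the following property. If $B$ satisfies Condition D, then for every $\ell$ there is $A\preceq_\ell B$ with $p(A,B)\le1-c\delta_*$.*

**Proof.** For $S\subseteq[n]$ with $|S|\le3$, form $\hat S\subseteq[n]\times[3]$ by giving its points distinct labels uniformly at random. For an $\ell$-test $U$ on $[n]\times[3]$, put $h_U(S)=\mathbf P\{\hat S\in U\}$, and set $h_U(S)=1$ if $|S|>3$. This function is increasing, and

$$
h_U=\frac16\sum_{i=1}^6\mathbf 1\{h_U\ge i/6\}.
$$

Apply Proposition 3.1 to these at most $6\cdot2^{3\ell n}$ level sets, with $\eta=\frac14$ and the antichain of Example 3.1. The resulting sets $A',B'$ satisfy $\hat A'\preceq_\ell\hat B'$.

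Divide each of $Q_1,Q_2,Q_3$ into $n$ boxes of equal volume. Replace each $(v,i)$ by an independent uniform point of the $v$th box of $Q_i$, and adjoin independent points $Y_4,\dots,Y_r$ to both sets. Call the resulting laws $\mu$ and $\nu$. Conditioning on all these points shows that $\mu\preceq_\ell\nu$.

By the last assertion of Proposition 3.1, $\nu$ is at most $C_3$ times the law of $\{Y_1,\dots,Y_r\}$. Hence

$$
\operatorname{law}(A)=\operatorname{law}(B)+\frac c{C_3}(\mu-\nu)
$$

defines a probability measure, and $A\preceq_\ell B$.

Consider the increasing event that the indices $v$ of the boxes met by a closed set form a member of $U_*$. It has probability $\frac34$ under $\mu$ and $\frac12$ under $\nu$. Therefore $1-p(A,B)\ge c/(4C_3)$. □

## 4. Approximate inclusion

**Definition 4.1.** *Let $L_r(\varepsilon,\delta)$ be the least $\ell$ such that $p_\varepsilon(A,B)\ge1-\delta$ for all random closed sets $A,B\subseteq[0,1]^d$ with $|B|\le r$ and $A\preceq_\ell B$. For $r=\infty$, no cardinality bound is imposed.*

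By (1.2), $L_r(\varepsilon,0)\le3$ for $r\le2$.

**Theorem 4.1.** *Let $3\le r<\infty$. There are positive constants $c_1,c_2,\varepsilon_0,\delta_0$, depending only on $r$ and $d$, such that*

$$
c_1\frac{\varepsilon^{-d(r-1)}}{\delta+\varepsilon^d}\le L_r(\varepsilon,\delta)\le c_2\frac{\varepsilon^{-d(r-1)}}{\delta+\varepsilon^d}
$$

*for $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$. The lower bound holds even if $|A|\le2$ is required.*

**Proof.** *Upper bound.* Partition the cube into $n\asymp\varepsilon^{-d}$ cells of diameter at most $\varepsilon$. Taking $\ell>r$ and using Lemma 2.2, we may assume that $A,B\subseteq[n]$ both have at most $r$ points.

Let $U$ be increasing with $\varnothing\notin U$, and let $\chi:[n]\to[t]$ be a colouring. For $a\in[t]$ and $T\notin U$ with $|T|<r$, put

$$
C_{T,a}=T\cup\{v:\chi(v)=a,\ T\cup\{v\}\notin U\}.
$$

The sets contained in no $C_{T,a}$ form a test $U'$ with at most $t(n+1)^{r-1}$ test sets.

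Every $S\notin U$ with $|S|\le r$ lies in some $C_{T,a}$. On the other hand, if $\chi$ is injective on $S\subseteq C_{T,a}$, then $|S\setminus T|\le1$, so $S\notin U$. Consequently, for $\ell\ge t(n+1)^{r-1}$,

$$
\mathbf P\{A\in U,\ \chi\text{ is injective on }A\}\le\mathbf P\{A\in U'\}\le\mathbf P\{B\in U'\}\le\mathbf P\{B\in U\}.
$$

Averaging over all colourings gives $\mathbf P\{A\in U\}-\mathbf P\{B\in U\}\le r^2/t$. For $t=n$, an injective colouring gives the bound zero. Take $t=\min(n,\lceil r^2/\delta\rceil)$, with $t=n$ if $\delta=0$, and apply Lemma 2.1.

*Lower bound.* Choose $rn$ points of the cube at mutual distances greater than $\varepsilon$, with $n\asymp\varepsilon^{-d}$. For subsets of these points, $p_\varepsilon=p$. Place on them the graph $G$ of Lemma B.1, whose constants $b,c_0,\gamma,\theta$ we use below.

Let $\Delta$ be the least positive integer for which

$$
\tau:=\frac{c_0\gamma\Delta}{r^2n}>\delta .
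$$

Then $\Delta=O(1+\delta n)$. For small $\varepsilon_0,\delta_0$ we have $\Delta\le\theta n$ and $\tau\le\frac14$.

Let $e,e'$ be the random edges of Lemma B.1(i), and let $I$ be a uniform independent transversal. Put $A=e$ with probability $\frac12+\tau$, and $A=\varnothing$ otherwise. Let $B$ equal $e\cup e'$ or $I$, each with probability $\frac12$. Since $r\ge3$, we have $|B|\le r$. The increasing event of containing an edge shows that $p(A,B)\le1-\tau<1-\delta$.

It remains to show that $A\preceq_\ell B$ whenever $\ell<bn^r/\Delta$. Let $U$ be an $\ell$-test and put $a=\mathbf P\{e\in U\}$, so that $\mathbf P\{A\in U\}=(\frac12+\tau)a$. By Lemma B.1(i),

$$
\mathbf P\{B\in U\}\ge\tfrac12a+\tfrac12c_0a(1-a)+\tfrac12\mathbf P\{I\in U\}. \tag{4.1}
$$

This suffices if $c_0(1-a)\ge2\tau$.

Otherwise, the complements of the test sets contain altogether at most $(1-a)r^2n^2/2\le\gamma\Delta n$ edges. Lemma B.1(ii) then gives $\mathbf P\{I\in U\}\ge\frac12$, and (4.1) suffices because $\tau\le\frac14$. Thus $L_r(\varepsilon,\delta)\ge bn^r/\Delta$, which has the stated order. □

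Without a cardinality bound, the required number is exponential, even if only a small inclusion probability is sought.

**Theorem 4.2.** *For fixed $d$ and $0\le\delta<1$, we have $\log L_\infty(\varepsilon,\delta)\asymp\varepsilon^{-d}$ as $\varepsilon\downarrow0$. The lower bound holds even if $|A|\le2$ is required.*

**Proof.** On $n$ points, every increasing family not containing $\varnothing$ is a $2^n$-test. Lemmas 2.1 and 2.2 give the upper bound.

For the lower bound, put $\eta=(1-\delta)/3$. Take $m\asymp\varepsilon^{-d}$ disjoint pairs of points, with all $2m$ points more than $\varepsilon$ apart. Let $A$ be a uniformly chosen pair with probability $1-\eta$, and empty otherwise. With probability $\eta$, let $B$ contain all the points. Otherwise let it contain one point from each pair, chosen uniformly and independently. Then $p_\varepsilon(A,B)\le2\eta<1-\delta$.

Let $U$ be an $\ell$-test with $\ell\le\eta2^{\eta m}$, and suppose that exactly $u$ of the pairs belong to $U$. The case $u=0$ is trivial. If $1\le u\le\eta m$, then $\mathbf P\{A\in U\}\le\eta\le\mathbf P\{B\in U\}$. If $u>\eta m$, each test set meets all $u$ pairs, so

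$$
\mathbf P\{B\in U\}\ge1-\ell2^{-u}\ge1-\eta\ge\mathbf P\{A\in U\}.
$$

Hence $A\preceq_\ell B$. □

## 5. Solutions of stochastic equations

Let $f_0$ be a continuous random function on $\mathbb R^d$ with zero set $B$. Denote by $\Lambda(f_0)$ the set of all limit laws of the zero sets of continuous random functions $f_n$ that converge weakly to $f_0$, uniformly on compact sets. By Theorem 2.1(i) and Remark B.3 of Anisimov and Pflug (2000), every $A$ with law in $\Lambda(f_0)$ satisfies $A\preceq B$. We now measure the loss caused by keeping only a fixed $\ell$ in that conclusion.

For a finite set $F$, put $f_F(\theta)=\prod_{x\in F}|\theta-x|^2$, with $f_\varnothing=1$.

**Corollary 5.1.**

*(i) The total variation distance from the law of any $A$ to $\Lambda(f_0)$ is at least $1-p(A,B)$. Equality holds if $B$ is finite and $f_0=f_B$.*

*(ii) For $\ell>r$, the supremum of the distance from the law of $A$ to $\Lambda(f_B)$, over all $A\preceq_\ell B$ with $|B|\le r$, is $1-1/\sigma_r$.*

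**Proof.** Let $A'$ have its law in $\Lambda(f_0)$. Glue a maximal coupling of $A,A'$ to a coupling with $A'\subseteq B$. This gives the inequality in (i).

For any coupling of $A$ with a finite $B$, the functions $f_B+n^{-1}f_{A\cap B}$ converge to $f_B$ and have zero set $A\cap B$. This set equals $A$ whenever $A\subseteq B$, which proves equality. Part (ii) now follows from (1.2). □

**Example 5.1.** Let $f_0$ be a real polynomial of degree $r\ge3$ with independent standard Gaussian coefficients. Near a polynomial with $r$ distinct real roots, the roots and the leading coefficient form a smooth coordinate system. The zero set therefore satisfies Condition D. By Theorem 3.2 and Corollary 5.1, there is $\delta>0$ such that, for every $\ell$, some law satisfies all inequalities (1.1) with $\ell$ test sets and yet has total variation distance at least $\delta$ from every possible limit of solution sets.

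## Appendix A: The constants $\sigma_r$

**Lemma A.1.** *We have $\sigma_1=\sigma_2=1$, $\sigma_3=2$ and $\sigma_4=3$. For $r\ge3$, $\sigma(2,r)=(r+1)/2$. Furthermore, $\sigma_r\asymp2^r/r$.*

**Proof.** The cases $r\le2$ are immediate. An antichain of pairs has $s\le r/2$. If singletons are also present, then $s\le1+(r-1)/2$, and this is attained for $r\ge3$. An antichain containing $[r]$ has $s=1$. Hence $\sigma_3=2$.

For $r=4$, an antichain without triples has $s\le5/2$. With exactly one triple, it either contains a singleton and has $s=2$, or has $s\le1+2$. With two triples, $s\le5/3+1$, and with more, $s=2$. The value $3$ is attained by $\{\{1,2\},\{1,3\},\{1,4\},\{2,3,4\}\}$.

In general,

$$
\sigma_r\le\sum_{T\subseteq[r]}\frac1{|T|+1}\le\frac{2^{r+1}}{r+1}.
$$

For the reverse estimate, it suffices to find an antichain whose shadows contain a fixed positive fraction of all subsets. Such antichains are due to Füredi, Kahn and Kleitman (1990). We include a short random construction for completeness.

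Let $r$ be large, $m=\lfloor r/2\rfloor$ and $w=\lfloor\sqrt r\rfloor$. For each level $j$ with $m-w<j\le m$, select each $w$-set independently with probability $q=\big(2w\binom mw\big)^{-1}$. Let $\mathcal M_j$ consist of the $j$-sets containing a set selected at level $j$ and none selected at a lower level. These families form an antichain.

A $(j-1)$-set $S$ misses exactly one point of

$$
(r-j+1)\binom{j-1}{w-1}\ge w\binom jw\ge c/q
$$

different $w$-sets, where $c>0$ is absolute. With probability at least $1-e^{-c}$, one of them, say $Q$, is selected at level $j$. Given the selections at level $j$, the set $S\cup Q$ contains a set selected at a lower level with probability at most $w\binom mwq=\frac12$. Thus $\mathbf P\{S\in\partial\mathcal M_j\}$ is bounded away from zero. The sets with $m-w\le|S|<m$ form a fixed positive fraction of all subsets, and the claim follows by taking expectations. □

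## Appendix B: A covering property of random graphs

Let $V_1,\dots,V_r$ be disjoint sets of size $n$. An *independent transversal* of a graph on their union is a set with one vertex in each part and no edge.

Part (ii) below is a covering bound that allows errors. For exact clique coverings of random graphs, see Frieze and Reed (1995). The idea of controlling a large family through a small subfamily that is cheap to describe goes back to Kleitman and Winston (1982).

**Lemma B.1.** *For each $r\ge3$ there are $b,c_0,\gamma,\theta>0$ such that, for large $n$, some graph $G$ on $V_1\cup\dots\cup V_r$ has independent transversals and satisfies the following.*

*(i) Choose a vertex with probability proportional to its degree, and then two independent uniform edges $e,e'$ at that vertex. For every set $F$ of edges, with $a=\mathbf P\{e\in F\}$,*

$$
\mathbf P\{e\in F\text{ or }e'\in F\}\ge a+c_0a(1-a).
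$$

*(ii) Let $\Delta\in[1,\theta n]$ be an integer, and let $C_1,\dots,C_\ell$ be vertex sets. Suppose that at most $\gamma\Delta n$ edges, and at least half of the independent transversals, are contained in one or more of these sets. Then $\ell\ge bn^r/\Delta$.*

**Proof.** Make each part complete, and join vertices in different parts independently with probability $\frac12$. Put $\kappa=2^{-\binom r2-1}$ and $\gamma=\kappa/(8r^2)$. By Chebyshev's inequality, with probability tending to one there are at least $n^2/4$ edges between any two parts, and at least $\kappa n^r$ independent transversals.

*Step 1: unions of rectangles.* Choose $K>1$ and $0<\theta<1$ such that

$$
2\theta\log(\mathrm e/\theta)+K^{-1/2}+\mathrm e^{1-\sqrt K}<\gamma^2 .
$$

Fix $i<j$ and an integer $\Delta\in[1,\theta n]$. The function

$$
\varphi(t)=t\log(\mathrm e^2r\Delta/t)
$$

is increasing on $[1,r\Delta]$.

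A *neighbourhood system* assigns to each $v\in V_i\cup V_j$ a subset $N(v)$ of its own part, of size at most $\Delta$. The number of systems is at most

$$
(\mathrm en/\Delta)^{2n\Delta}\le\exp\{2\theta\log(\mathrm e/\theta)n^2\}.
$$

Given a system, call a non-empty rectangle $R=X\times Y$ *admissible* if $X\subseteq N(u)$ and $Y\subseteq N(v)$ for some $(u,v)\in V_i\times V_j$. Its *cost* is $w(R)=\varphi(|X|)+\varphi(|Y|)\ge1$. Since

$$
\sum_{t=1}^{\Delta}\binom\Delta t\mathrm e^{-\varphi(t)}\le\sum_{t\ge1}(\mathrm er)^{-t}\le1,
$$

we have $\sum_R\mathrm e^{-w(R)}\le n^2$. With $\lambda=\sqrt K$, the number of collections of admissible rectangles of total cost at most $n^2/K$ is therefore at most

$$
\mathrm e^{\lambda n^2/K}\prod_R\big(1+\mathrm e^{-\lambda w(R)}\big)\le\exp\{(K^{-1/2}+\mathrm e^{1-\sqrt K})n^2\}.
$$

Over all systems, at most $\mathrm e^{\gamma^2n^2}$ sets $W\subseteq V_i\times V_j$ arise as unions of such collections. Identify $G$ with its edge set. By Hoeffding's inequality, each such $W$ satisfies

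$$
|W|\le2|W\cap G|+2\gamma n^2 \tag{B.1}
$$

except with probability at most $\mathrm e^{-2\gamma^2n^2}$. For large $n$ we can thus fix $G$ such that the edge and transversal counts hold, and (B.1) holds for all $i,j,\Delta$ and $W$.

*Step 2: proof of (i).* Let $f(v)$ be the proportion of edges at $v$ belonging to $F$, and put $\beta=\mathrm Ef(v)(1-f(v))$ for the degree-biased vertex $v$. The probability in (i) is $a+\beta$, and

$$
a(1-a)=\beta+\operatorname{Var}f(v).
$$

It suffices to show that $\operatorname{Var}f(v)=O(\beta)$, with a constant depending only on $r$.

Let $(u,v)$ be a uniform oriented edge, and let $Z$ indicate that it belongs to $F$. Then $\mathrm E(Z-f(u))^2=\mathrm E(Z-f(v))^2=\beta$. Hence

$$
\sum_{\{u,v\}\in G}(f(u)-f(v))^2=O(\beta n^2).
$$

Let $\bar f_i$ be the unweighted mean of $f$ on $V_i$. As $V_i$ is complete, $\sum_{v\in V_i}(f(v)-\bar f_i)^2=O(\beta n)$. For $i\ne1$, sum the inequality

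$$
(\bar f_i-\bar f_1)^2\le3\{(\bar f_i-f(u))^2+(f(u)-f(v))^2+(f(v)-\bar f_1)^2\}
$$

over the at least $n^2/4$ edges with $u\in V_i$ and $v\in V_1$. This gives $(\bar f_i-\bar f_1)^2=O(\beta)$. Each vertex is chosen with probability $O(1/n)$, so $\operatorname{Var}f(v)\le\mathrm E(f(v)-\bar f_1)^2=O(\beta)$.

*Step 3: proof of (ii).* Let $H$ be the set of edges contained in some $C_h$. At most $2\gamma n$ vertices have $H$-degree at least $\Delta$. Delete them from every $C_h$, and put $N(v)=\varnothing$ for them. For each other vertex, let $N(v)$ consist of $v$ and its $H$-neighbours in its own part. Since the parts are complete,

$$
C_h\cap V_i\subseteq N(v)\qquad\text{for every }v\in C_h\cap V_i.
$$

In particular, $|C_h|\le r\Delta$.

Fix $i<j$, and consider the non-empty rectangles $X\times Y$ with $X\subseteq C_h\cap V_i$ and $Y\subseteq C_h\cap V_j$ for some $h$. They are all admissible. Choose a collection $\mathcal R$ of them maximizing

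$$
\Big|\bigcup_{R\in\mathcal R}R\Big|-K\sum_{R\in\mathcal R}w(R),
$$

and let $W_{ij}$ be its union. Comparison with the empty collection shows that its total cost is at most $n^2/K$. Since $W_{ij}\cap G\subseteq H$, (B.1) gives $|W_{ij}|\le4\gamma n^2$. By maximality, every rectangle under consideration also satisfies

$$
|R\setminus W_{ij}|\le Kw(R). \tag{B.2}
$$

At most $\big(2\gamma+4\gamma\binom r2\big)n^r\le\kappa n^r/4$ transversals contain a deleted vertex or a pair from some $W_{ij}$. Let $\Gamma$ be the graph of pairs from different parts that belong to no $W_{ij}$. The original sets covered at least $\kappa n^r/2$ transversals, so the reduced sets $C_h$ cover at least $\kappa n^r/4$ cliques of size $r$ in $\Gamma$.

By (B.2), any $t$-subset of $C_h$ spans at most $Kr^2\varphi(t)$ edges of $\Gamma$. It therefore has a vertex with at most $2Kr^2\log(\mathrm e^2r\Delta/t)$ neighbours in that subset. Removing such vertices one at a time, we find that the number of $r$-cliques of $\Gamma$ in $C_h$ is at most

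$$
\sum_{t=1}^{r\Delta}\Big(2Kr^2\log\frac{\mathrm e^2r\Delta}t\Big)^{r-1}\le r\Delta\,(2Kr^2)^{r-1}\int_0^1\Big(\log\frac{\mathrm e^2}x\Big)^{r-1}\mathrm dx=:D\Delta,
$$

where $D<\infty$ depends only on $r$. Hence $\ell D\Delta\ge\kappa n^r/4$, and (ii) holds with $b=\kappa/(4D)$. □
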